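\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cl}{\underline{c}}
\newcommand{\ch}{\overline{c}}

\title{Optimal Prizes in Tullock Contests:\\A Proof by Rescaling Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Kanhere, Tan, Wu and Wu found the profit-maximizing prize for a Tullock contest in which costs are private and the prize may depend on the winner's contribution. We give a short, self-contained proof of their theorem, under the condition implicit in its statement: their first-order equation defines a strictly decreasing strategy. The proof needs no envelope theorem and no formula for equilibrium utility. It considers a player who stays out when his cost is among the highest and otherwise acts as if his rank were rescaled. This multiplies his expected prize by a known constant, whatever the prize function is, and the sharp bound on profit follows in a few lines. The bound covers all pure equilibria, symmetric or not, and the proposed prize has an equilibrium that attains it. The published prize and strategy are thus confirmed. The published expression for the profit contains a spurious term, which we remove.
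\end{abstract}

\section{Introduction}

A crowdsourcer buys effort from people whose costs he cannot observe. One way to pay them is a {\em Tullock contest} \cite{tullock}, in which a single winner is drawn with probability proportional to contribution. Luo et al.\ \cite{luo} let the prize be a function of the winning contribution and asked which function is the most profitable. Their main result \cite[Theorem~1]{luo} gives this function, the strategy it induces, and the resulting profit.

The hard part of such a theorem is to rule out every other prize function, since the equilibria of those contests are not known explicitly. The customary remedy is to prove an integral identity that each type's utility must satisfy in each equilibrium. But the crowdsourcer cares about only one number per player, the expected prize, and he needs only a lower bound on it.

We obtain that bound directly. Rank the types from $0$ (cheapest) to $1$ (costliest), and fix $\theta<1$. Let a player of rank $r\le\theta$ contribute what rank $r/\theta$ would, and let higher ranks stay out. Conditional on entry, his contribution has the same distribution as before. His expected prize is therefore exactly $\theta$ times what it was. In equilibrium the prize he gives up is at least the cost he saves, and letting $\theta\to1$ gives the required inequality.

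\subsection{Related Work}

Effort-dependent prizes were optimized for all-pay contests by Cohen, Kaplan and Sela \cite{cks}, and by Luo, Kanhere, Das and Tan \cite{allpay}, whose proof uses the envelope theorem. The Tullock case \cite{luo} is likewise built on an envelope formula, its Lemma~1. The proofs of \cite{luo} are in a separate appendix that we have not seen. We therefore compare with the shortest proof we know, which is the classical screening argument of Mussa and Rosen \cite{mr}, Myerson \cite{myerson}, and Baron and Myerson \cite{bm}.

That argument bounds the expected prize in several steps. It shows that equilibrium utility is absolutely continuous in the type, identifies its derivative almost everywhere, and integrates (see \cite{ms}; one can also use monotonicity and Riemann sums). It then signs the constant of integration by voluntary participation, and integrates by parts. Our Lemma~\ref{lem:prize} replaces these steps with one change of variable and Fatou's lemma. The inequality in that lemma is classical, and so are the two remaining steps, pointwise maximization and checking the candidate prize. What we offer is the derivation of the inequality.

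Several earlier ideas are close to this derivation. Bulow and Roberts \cite{br} read the virtual value as a marginal revenue with respect to quantity, which here is rank. Cai, Devanur and Weinberg \cite{cdw} bound revenue by adding incentive constraints along a flow. They work with finitely many types and reach continuous distributions through an approximation theorem. Our deviation can be viewed as such a flow, placed directly on the continuum. Bergemann, Brooks and Morris \cite{bbm} bound the revenue of first-price auctions using a one-parameter family of deviations. Zhong \cite{zhong} determines payments by comparing a valuation with a scaled copy of it. We scale the rank, which makes the distribution of the prize scale with it. We have not found this particular argument in the literature.

\subsection{Contributions}

\begin{enumerate}
\item We prove the main theorem of \cite{luo} from the definition of equilibrium, under the condition implicit in its statement that the proposed strategy is well defined and strictly decreasing. Competing prize functions need only be measurable, and their equilibria need not be symmetric.
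\item We correct its profit formula. The printed value is unattainable whenever the costliest type makes a positive contribution, as it does in the examples of \cite{luo}.
\item Under the same condition, we show that the optimal strategies, and the prizes paid along them, are unique up to null sets.
\end{enumerate}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:opt} states the results. Section~\ref{sec:eval} recomputes the examples of \cite{luo}, and Section~\ref{sec:conc} concludes. Complete proofs are in the Appendix.

\section{Contest Model}\label{sec:model}

The model is that of \cite{luo}. Each of $n\ge2$ players privately knows his {\em type}, a unit cost of effort $c\in\Theta=[\cl,\ch]$, where $0<\cl<\ch$. Types are independent with distribution function $F$, whose density $f=F'$ is positive on $(\cl,\ch)$. We write
\[
\varphi(c)=c+\frac{F(c)}{f(c)}
\]
for the {\em virtual cost}.

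Contributions lie in an interval $X\subseteq[0,\infty)$ containing $0$. Contributing $\xi$ takes effort $h(\xi)$, where $h$ is strictly increasing, convex and differentiable, and $h(0)=0$. (In \cite{luo}, $h$ is the inverse of a concave production function.) Player $i$ wins with probability $\xi_i/\sum_j\xi_j$, and a zero contribution never wins. A {\em prize function} is any Borel function $V:X\to\mathbb R$. A winner who contributed $\xi_w$ receives $V(\xi_w)$.

Given Borel strategies $\sigma_j:\Theta\to X$, player $i$ wins with probability
\begin{equation}\label{eq:p}
p_i(\xi)=\E\left[\frac{\xi}{\xi+\sum_{j\ne i}\sigma_j(c_j)}\right]>0
\end{equation}
if he contributes $\xi>0$, and $p_i(0)=0$. His expected prize is $T_i(\xi)=p_i(\xi)V(\xi)$, so $T_i(0)=0$. The strategies form a (pure Bayesian Nash) {\em equilibrium} if, for every $i$ and $c$, the contribution $\sigma_i(c)$ maximizes
\[
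T_i(\xi)-c\,h(\xi)
\]
over $X$. The crowdsourcer values a unit of contribution at $\nu>0$, so his expected {\em profit} is
\begin{equation}\label{eq:profit}
\pi=\sum_{i=1}^n\E\big[\nu\sigma_i(c)-T_i(\sigma_i(c))\big].
\end{equation}

These expectations are finite in equilibrium. Indeed, types $c<s$ do not gain by copying each other, and adding the two inequalities gives $(s-c)[h(\sigma_i(c))-h(\sigma_i(s))]\ge0$. So $\sigma_i$ is nonincreasing, and hence bounded. Also $0\le T_i(\sigma_i(c))\le T_i(\sigma_i(\cl))$, because type $c$ could stay out and type $\cl$ could copy type $c$.

\section{Optimal Tullock Contest}\label{sec:opt}

The key fact is that, on average, effort cannot be bought for less than its virtual cost.

\begin{lem}[Lower Bound on the Expected Prize]\label{lem:prize}
For every prize function, every equilibrium and every player $i$,
\[
\E\big[T_i(\sigma_i(c))\big]\ \ge\ \E\big[\varphi(c)\,h(\sigma_i(c))\big].
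\]
\end{lem}

\begin{thm}[Optimal Prize, Strategy and Profit; \cite{luo}, with the profit corrected]\label{thm:main}
Suppose that $\beta:\Theta\to X$ is strictly decreasing and that, for $\cl<c<\ch$, $\beta(c)$ is the unique solution $\xi$ of
\begin{equation}\label{eq:beta}
h'(\xi)=\frac{\nu}{\varphi(c)}.
\end{equation}
Let $p$ be the function \eqref{eq:p} when all players use $\beta$. For positive $\xi_w$ in the range of $\beta$, put\footnote{If $\beta$ has jumps, $\beta^{-1}$ is taken to be constant across each gap in the range.}
\begin{equation}\label{eq:V}
V^*(\xi_w)=\frac{\beta^{-1}(\xi_w)h(\xi_w)-\int_{\beta(\ch)}^{\xi_w}h(\xi)\dd\beta^{-1}(\xi)}{p(\xi_w)},
\end{equation}
and put $V^*=0$ elsewhere. Then $(\beta,\dots,\beta)$ is an equilibrium under $V^*$, with profit
\begin{equation}\label{eq:max}
\pi^*=n\int_{\cl}^{\ch}\big[\nu\beta(c)-\varphi(c)h(\beta(c))\big]\dd F(c).
\end{equation}
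No equilibrium under any prize function has a larger profit.
\end{thm}

Three comments relate this statement to the original.
\begin{itemize}
\item {\bf The hypothesis loses nothing.} The theorem in \cite{luo} defines $\beta$ by \eqref{eq:beta}, inverts it, and asserts that it is an equilibrium strategy. Equilibrium strategies are nonincreasing, so an invertible one is strictly decreasing. Every case in which the original statement can hold is therefore covered.

\item {\bf The correction is necessary.} Equations \eqref{eq:beta} and \eqref{eq:V} are those of \cite{luo}. The profit printed there, in its equation (10), equals
\[
\pi^*+n\,h(\beta(\ch))\int_{\cl}^{\ch}F(c)\dd c .
\]
This agrees with \eqref{eq:max} if $\beta(\ch)=0$. Otherwise Theorem~\ref{thm:main} shows that no prize function achieves it. Section~\ref{sec:eval} confirms the discrepancy by direct calculation.

\item {\bf Uniqueness of equilibrium plays no role.} A separate result, \cite[Proposition~1]{luo}, asserts that the contest has a unique equilibrium. We neither use nor reprove it, since our bound applies to all equilibria at once.
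\end{itemize}

The next statement justifies speaking of {\em the} optimal prize. It is not needed for Theorem~\ref{thm:main}.

\begin{prop}[Uniqueness of the Optimum]\label{prop:unique}
Under the hypothesis of Theorem~\ref{thm:main}, suppose that an equilibrium $(\sigma_1,\dots,\sigma_n)$ under a prize function $V$ has profit $\pi^*$. Then for almost every $c$ we have $\sigma_i(c)=\beta(c)$ for all $i$, and $V(\beta(c))=V^*(\beta(c))$.
\end{prop}

\section{Performance Evaluation}\label{sec:eval}

\subsection{Two-Player Case}

The main example of \cite{luo} has $n=2$, $h(\xi)=\xi^2$, and types uniform on $[1,2]$. As computed there,
\[
\beta(c)=\frac{\nu}{4c-2},\qquad
p(\xi)V^*(\xi)=\frac{\xi^2}{2}+\frac{\nu\xi}{2}-\frac{\nu^2}{24}.
\]
We can find the profit from these two expressions alone. Since $\E[\beta]=\frac{\nu}{4}\log3$ and $\E[\beta^2]=\frac{\nu^2}{12}$, the expected revenue is $\frac{\nu^2}{2}\log3$ and the expected prize is $\frac{\nu^2}{4}\log3$. The profit is thus $\frac{\nu^2}{4}\log3$, as \eqref{eq:max} predicts. The value reported in \cite{luo} is larger by $\nu^2/36$.

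At $\nu=5$, the ratio to the fixed-prize profit reported in \cite{luo} falls from about $3.53$ to about $3.21$. The finding of a more than threefold gain survives.

\subsection{$n$-Player Case}

For $h(\xi)=\xi^2$ and types uniform on $[\cl,\ch]$, we have $\varphi(c)=2c-\cl$ and $\beta=\nu/(2\varphi)$. Then \eqref{eq:max} gives
\[
\pi^*=\frac{n\nu^2}{8(\ch-\cl)}\log\frac{2\ch-\cl}{\cl}.
\]
The two populations compared in \cite{luo}, with types on $[1,2]$ and on $[0.5,2.5]$, both yield $\frac{n\nu^2}{8}\log3$. The profit advantage reported for the second comes entirely from the extra term. The comparison of social welfare there does not use the profit formula.

\section{Conclusion}\label{sec:conc}

When the strategy proposed in \cite{luo} is well defined and strictly decreasing, the optimality of the accompanying prize follows from one observation: no player gains by rescaling his rank and occasionally staying out. The resulting bound also gives the correct maximum profit. The argument uses little about the Tullock rule beyond the facts that a zero contribution never wins and a positive one sometimes does.

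\appendix

\subsection{Proof of Lemma~\ref{lem:prize}}

Let $Q=F^{-1}$, so that the player's type is $Q(r)$ with {\em rank} $r$ uniform on $[0,1]$. Write $x(r)=\sigma_i(Q(r))$ for his contribution and $e(r)=h(x(r))$ for his effort. His expected prize is $P=\int_0^1T_i(x(r))\dd r$, and his average payoff is $P-\int_0^1Q(r)e(r)\dd r$.

Fix $\theta\in(0,1)$. If he instead contributes $x(r/\theta)$ when $r\le\theta$, and $0$ otherwise, his average payoff is
\begin{multline*}
\int_0^\theta\big[T_i(x(r/\theta))-Q(r)e(r/\theta)\big]\dd r\\
=\theta P-\int_0^1\theta Q(\theta r)e(r)\dd r .
\end{multline*}
No type gains from the change, so this is at most his equilibrium average. Rearranging,
\[
P\ \ge\ \int_0^1\frac{Q(r)-\theta Q(\theta r)}{1-\theta}\,e(r)\dd r .
\]
The fraction is nonnegative, because $Q$ is positive and increasing. For $0<r<1$ we have $Q'(r)=1/f(Q(r))$, so as $\theta\uparrow1$ the fraction tends to $Q(r)+rQ'(r)=\varphi(Q(r))$. Fatou's lemma gives $P\ge\int_0^1\varphi(Q(r))e(r)\dd r$, as claimed. \hfill$\blacksquare$

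\subsection{Proof of Theorem~\ref{thm:main}}

Write $b(c)=h(\beta(c))$, a nonnegative decreasing function.

{\em No profit exceeds $\pi^*$.} The function $\xi\mapsto\nu\xi-\varphi(c)h(\xi)$ is concave, and by \eqref{eq:beta} it is maximized at $\beta(c)$. So by \eqref{eq:profit} and Lemma~\ref{lem:prize}, every equilibrium under every prize function satisfies
\begin{equation}\label{eq:chain}
\pi\le\sum_{i=1}^n\E\big[\nu\sigma_i(c)-\varphi(c)h(\sigma_i(c))\big]\le\pi^*.
\end{equation}

{\em The strategy $\beta$ is an equilibrium under $V^*$.} Substituting $\xi=\beta(t)$ in \eqref{eq:V} gives, for $s\in\Theta$,
\begin{equation}\label{eq:pay}
p(\beta(s))V^*(\beta(s))=s\,b(s)+\int_s^{\ch}b(t)\dd t .
\end{equation}
(If $\beta(s)=0$, then $s=\ch$ and both sides vanish.) Suppose the other players use $\beta$. By contributing $\beta(c)$, type $c$ earns $\int_c^{\ch}b(t)\dd t\ge0$. Switching to $\beta(s)$ lowers his payoff by
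\begin{equation}\label{eq:loss}
\int_c^s\big[b(t)-b(s)\big]\dd t ,
\end{equation}
which is nonnegative both for $s>c$ and for $s<c$, since $b$ is decreasing. A contribution outside the range of $\beta$ earns no prize, and so yields at most $0$.

{\em Its profit is $\pi^*$.} Since $\Pr(c\le t)=F(t)$,
\[
\E\int_c^{\ch}b(t)\dd t=\int_{\cl}^{\ch}F(t)b(t)\dd t=\E\left[\frac{F(c)}{f(c)}\,b(c)\right].
\]
By \eqref{eq:pay}, each player's expected prize is therefore $\E[\varphi(c)b(c)]$, and \eqref{eq:profit} becomes \eqref{eq:max}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:unique}}

The concave function $\nu\xi-\varphi(c)h(\xi)$ has no maximizer other than $\beta(c)$, since every point between two maximizers would solve \eqref{eq:beta}. Equality in \eqref{eq:chain} thus forces $\sigma_i=\beta$ for all $i$ on a set $A\subseteq\Theta$ of full measure. In particular $p_i=p$. Put
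\[
D(c)=p(\beta(c))\big[V(\beta(c))-V^*(\beta(c))\big].
\]
The two contests have the same revenue and the same profit, so $\E[D]=0$.

Let $c,s\in A$. Under $V$, type $c$ does not prefer $\beta(s)$, so $D(s)-D(c)$ is at most \eqref{eq:loss}. The same holds with $c$ and $s$ exchanged, and hence
\[
|D(s)-D(c)|\le|s-c|\,|b(s)-b(c)| .
\]
As $A$ is dense, for any $\delta>0$ we can join two given points of $A$ by a finite increasing chain in $A$ with steps at most $\delta$. Summing along the chain shows that their values of $D$ differ by at most $\delta\,b(\cl)$. So $D$ is constant on $A$, and the constant is $0$. Since $p(\beta(c))>0$ for $c<\ch$, the claim follows. \hfill$\blacksquare$

\end{document}
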